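# Sharp Error Bounds and Convergence Criteria for Computing the Resolvent of the Sum of a Maximal Monotone Operator and a Composite Operator

Claude

*Autonomous unpublished manuscript*

Constrained total variation denoising amounts to evaluating the resolvent of $S+B^*TB$, where $S$ and $T$ are maximal monotone and $B$ is bounded and linear. Chen and Tang proved that a relaxed fixed-point iteration converges strongly to this resolvent, assuming in particular that the relaxation parameters $\lambda_k$ are bounded away from zero. We determine the worst-case error of their iteration over all solvable problems in Hilbert spaces. The result holds, up to factors depending only on $\gamma\|B\|^2$, for every step size $\gamma$ and relaxation sequence in their range and for every sequence of error tolerances. It yields a necessary and sufficient condition for strong convergence on this class. When $\lambda_k$ stays away from both ends of its range, the worst-case error of the exact iteration has order $k^{-1/4}$. In that case computational errors of size $o(k^{-3/4})$ preserve strong convergence, while errors of size $O(k^{-3/4})$ can destroy it. For variable step sizes, with $\lambda_k$ kept away from its upper bound, strong convergence on all solvable problems is equivalent to $\sum\lambda_k\gamma_k=\infty$. We also determine the order of the worst-case error for convex optimization problems that have a Lagrange multiplier.

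## 1. Introduction

A standard way to remove noise from an image $u\in\mathbb R^n$ is the total variation model of Rudin, Osher, and Fatemi [1]. If the pixel values are confined to a nonempty closed convex set $\Omega$, the model reads

$$\min_{x\in\Omega}\ \tfrac12\|x-u\|^2+\mu\|x\|_{TV}.\tag{1}$$

The total variation is a norm of the discrete gradient. Hence (1) is an instance of

$$\min_{x\in H}\ \tfrac12\|x-u\|^2+f(x)+g(Bx),\tag{2}$$

where $f$ and $g$ are proper lower semicontinuous convex functions and $B:H\to G$ is a nonzero bounded linear operator between real Hilbert spaces. Replacing $\partial f$ and $\partial g$ by maximal monotone operators $S$ and $T$ leads to the problem of computing

$$\bar x=J_{S+B^*TB}(u).\tag{3}$$

We call (3) *solvable* if $u\in\operatorname{ran}(I+S+B^*TB)$. This holds for every $u$ when $S+B^*TB$ is maximal monotone.

Chen and Tang [2] studied the iteration

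$$x_k=J_S(u-\gamma B^*y_k),\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_k(I-J_{T/\gamma})(y_k+Bx_k).\tag{4}$$

Write

$$\beta=\|B\|,\qquad \kappa=\gamma\beta^2,\qquad \delta=2-\kappa/2.$$

Their main result [2, Theorem 12] assumes that $S+B^*TB$ is maximal monotone, $0<\kappa<2$, $0<\lambda_k<\delta$, and $\sum\lambda_k(\delta-\lambda_k)=\infty$. It states that $\{y_k\}$ converges weakly, and that $x_k\to\bar x$ strongly if also $\inf\lambda_k>0$. It does not say how fast $\{x_k\}$ converges, which hypotheses are needed, or how accurately the resolvents must be evaluated.

*1.1. Existing Work.* For $S=0$, iteration (4) goes back to Micchelli et al. [3] and Moudafi [4]. In general it is forward-backward splitting applied to the dual problem. In this form it was analyzed by Combettes et al. [5] for (2) and by Combettes and Vũ [6] for monotone inclusions. These two works prove strong convergence with summable errors when the step sizes and relaxation parameters are bounded away from zero. Adly and Le [7] recently revisited (4). Their strong convergence theorem retains the hypothesis $\inf\lambda_k>0$, and they obtain a linear rate when $S=0$ and $BB^*$ is positive definite.

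Several quantitative results are related to ours. For (2), Beck and Teboulle [8] derived primal rates from dual objective values. Schmidt et al. [9] bounded the objective value at the averaged iterate of the inexact proximal gradient method, allowing nonsummable errors. For the Krasnoselskii–Mann algorithm, Cominetti et al. [10] bounded the fixed-point residual, and Bravo et al. [11] extended the bound to inexact iterations. One can also change the algorithm: varying the resolvent parameters of both operators gives errors $O(1/k)$ [12, 13], and anchored proximal point methods tolerate nonsummable errors [14]. Our subject is the last iterate of (4) itself.

Let $0<\kappa<2$ and $0<\lambda_k\le\delta$. For $j\le k$, put

$$\Lambda_{j,k}=\sum_{i=j}^{k-1}\lambda_i,\qquad \tau_{j,k}=\sum_{i=j}^{k-1}\lambda_i(\delta-\lambda_i),\qquad \theta_{j,k}=1+\tau_{j,k}+\Lambda_{j,k}^{1/2}.$$

Let $\varepsilon_0$ bound the distance from $y_0$ to a fixed point of the iteration, and let $\varepsilon_j$ bound the error made in computing $y_j$ for $j\ge1$. We prove that the worst-case value of $\|x_k-\bar x\|$ over solvable problems is $\sqrt\gamma\,E_k$, up to factors depending only on $\kappa$, where

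$$E_k=\sum_{j=0}^k\varepsilon_j\,\theta_{j,k}^{-1/4}.\tag{5}$$

The lower bound comes from a single linear problem on $\ell^2$. For $\varepsilon_0>0$, it follows that strong convergence is guaranteed on all solvable problems if and only if $E_k\to0$. For the exact iteration this condition is just $\sum\lambda_k=\infty$. We then obtain a necessary and sufficient condition for variable step sizes, with relaxation kept away from its upper bound, and the analogue of (5) for (2). These results include cases in which the dual sequence does not converge.

Some ideas in the proofs have earlier sources. Estimate (5) is modeled on the convolution bound for the residual in [11], and shift operators are used for lower bounds in [10]. Geometrically shrinking time blocks occur in the last-iterate analysis of stochastic gradient methods [15]. The comparison of two discrete schemes in Theorem 13 is in the spirit of Kobayashi [16]. Section 4 uses a modification of the forward-backward envelope [17].

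Section 2 collects the facts we need. Section 3 contains the results for (3), Section 4 treats (2), and Section 5 concludes.

## 2. Preliminaries

All Hilbert spaces are real, $I$ is the identity, and $J_A=(I+A)^{-1}$. We write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions on $H$, $\operatorname{prox}_f=J_{\partial f}$, and $f^*$ for the conjugate of $f$. The indicator function of $\Omega$ is $\iota_\Omega$.

**Definition 1** (see [18]). Let $\mu>0$. An operator $F:H\to H$ is *$\mu$-cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\mu\|Fx-Fy\|^2$ for all $x,y\in H$. It is *firmly nonexpansive* if this holds with $\mu=1$.

**Lemma 2** (see [18]). *Let $A:H\to2^H$ be monotone, $F:H\to H$, and $\gamma>0$.*

(i) *$A$ is maximal monotone if and only if $\operatorname{ran}(I+A)=H$.*

(ii) *$F$ is firmly nonexpansive if and only if $I-F$ is, and if and only if $F$ is the resolvent of a maximal monotone operator.*

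(iii) *If $A$ is maximal monotone, then $J_{\gamma A^{-1}}(\gamma y)=\gamma(I-J_{A/\gamma})y$ for all $y$.*

(iv) *If $A$ is maximal monotone and $F$ is $\mu$-cocoercive, then $A+F$ is maximal monotone, and $I-\gamma F$ is nonexpansive for $\gamma\le2\mu$.*

**Lemma 3** (see [18]). *Let $f\in\Gamma_0(H)$ and $\chi=(f+\frac12\|\cdot\|^2)^*$. Then $I-\operatorname{prox}_f=\operatorname{prox}_{f^*}$, $\nabla\chi=\operatorname{prox}_f$, and, for all $x,x'\in H$,*

$$\tfrac12\|\nabla\chi(x')-\nabla\chi(x)\|^2\le\chi(x')-\chi(x)-\langle\nabla\chi(x),x'-x\rangle\le\tfrac12\|x'-x\|^2.$$

## 3. Computing the Resolvent Operator (3)

From now on, $S$ and $T$ are maximal monotone and (3) is solvable. Except where variable step sizes are considered, we assume

$$0<\kappa<2,\qquad 0<\lambda_k\le\delta.\tag{6}$$

Thus $1<\delta<2$. The letter $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. Define

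$$X(y)=J_S(u-\gamma B^*y),\qquad Q(y)=(I-J_{T/\gamma})(y+BX(y)),\qquad R=I-Q.$$

**Lemma 4** (see [2, Lemma 10]). *Solvability of (3) is equivalent to the existence of a fixed point $\bar y$ of $Q$. Every fixed point satisfies $X(\bar y)=\bar x$.*

*Proof.* The equation $Q(y)=y$ means $\gamma y\in T(BX(y))$. Since $u-\gamma B^*y\in(I+S)X(y)$, it implies that $X(y)$ solves (3). Conversely, if $u\in\bar x+S\bar x+B^*\bar w$ with $\bar w\in T(B\bar x)$, then $\bar y=\bar w/\gamma$ satisfies $X(\bar y)=\bar x$ and $Q(\bar y)=\bar y$. ∎

The first estimate controls $X$ by the geometric mean of a distance and a residual. It holds for arbitrary pairs of points.

**Lemma 5.** *For $y,y'\in G$, put*

$$v=y-y',\qquad \xi=X(y)-X(y'),\qquad r=R(y)-R(y'),\qquad \sigma=\langle v,r\rangle-\tfrac\delta2\|r\|^2.$$

*Then $\sigma\ge0$, $\|r\|\le2\|v\|$, and*

$$\|\xi\|^2\le3\gamma\|v\|\|r\|,\tag{7}$$

$$\|r\|^2+\|B\xi\|^2\le C\sqrt\sigma\,\|v\|,\tag{8}$$

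$$\|v-\lambda r\|^2=\|v\|^2-2\lambda\sigma-\lambda(\delta-\lambda)\|r\|^2\qquad(\lambda\in\mathbb R).\tag{9}$$

*In particular, $I-\lambda R$ is nonexpansive for $0\le\lambda\le\delta$.*

*Proof.* Put $c=-B\xi$ and $w=c-\frac\kappa2r$. Firm nonexpansiveness of $J_S$ gives

$$\langle c,v\rangle\ge\|\xi\|^2/\gamma\ge\|c\|^2/\kappa.$$

In the definition of $Q$, the firmly nonexpansive operator $I-J_{T/\gamma}$ is applied at two points with difference $v-c$, and its values differ by $v-r$. Hence

$$\sigma':=\langle c,v\rangle-\|c\|^2/\kappa\ge0,\qquad \sigma'':=\langle r-c,v-r\rangle\ge0.$$

Expanding shows that $\sigma=\sigma'+\sigma''+\|w\|^2/\kappa\ge0$. It follows that

$$\|r\|\le2\|v\|,\qquad \|c\|\le2\|v\|,\qquad \sigma\le2\|v\|^2,\qquad \|w\|^2\le2\sigma.$$

From $\sigma''\ge0$ we obtain $\langle c,v\rangle\le\langle r,v+c\rangle\le3\|v\|\|r\|$, which proves (7).

Next,

$$\langle w,v\rangle=\langle c,v\rangle-\tfrac\kappa2\langle r,v\rangle=\sigma'+\tfrac1\kappa\left\|w+\tfrac\kappa2r\right\|^2-\tfrac\kappa2\sigma-\tfrac{\kappa\delta}4\|r\|^2.$$

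Rearranging gives

$$\tfrac{\kappa(\delta-1)}4\|r\|^2=\sigma'+\tfrac1\kappa\|w\|^2-\tfrac\kappa2\sigma+\langle w,r-v\rangle\le\sigma+3\|w\|\|v\|\le4\sqrt{2\sigma}\,\|v\|.$$

Together with $\|c\|^2\le2\|w\|^2+2\|r\|^2\le4\sigma+2\|r\|^2$, this proves (8). Identity (9) follows from the definition of $\sigma$. ∎

We call $\{z_l\}_{l\ge j}$ an *exact orbit* if $z_{l+1}=z_l-\lambda_lR(z_l)$ for all $l\ge j$.

**Lemma 6.** *Let $\{z_l\}_{l\ge j}$ and $\{z_l'\}_{l\ge j}$ be exact orbits. Then $\|z_l-z_l'\|$ and $\|R(z_l)\|$ are nonincreasing, and*

$$\|R(z_m)\|\le\|R(z_j')\|+C\,\theta_{j,m}^{-1/2}\|z_j-z_j'\|\qquad(m\ge j).\tag{10}$$

*Proof.* The distances are nonincreasing by (9). Apply Lemma 5 to $y$ and $y'=y-\lambda R(y)$, where $0<\lambda\le\delta$. Then $v=\lambda R(y)$, so

$$\|R(y)\|^2-\|R(y')\|^2=\frac2\lambda\langle v,r\rangle-\|r\|^2\ge\frac{2\sigma}\lambda\ge0.\tag{11}$$

Thus the residuals are nonincreasing.

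Let $a=\|z_j-z_j'\|$ and $\mu=\min_{j\le l\le m}\|R(z_l)-R(z_l')\|$, so that $\mu\le2a$. Let $\sigma_l$ be the value of $\sigma$ for the pair $z_l,z_l'$. Summing (9) yields

$$2\sum_{l=j}^{m-1}\lambda_l\sigma_l+\mu^2\tau_{j,m}\le a^2.$$

By (8), $\mu^4\le Ca^2\sigma_l$, so $\mu^4\Lambda_{j,m}\le Ca^4$. These three bounds on $\mu$ give $\mu^2\theta_{j,m}\le Ca^2$. At an index $l$ attaining the minimum,

$$\|R(z_m)\|\le\|R(z_l)\|\le\|R(z_l')\|+\mu\le\|R(z_j')\|+\mu.$$

This proves (10). ∎

Fix a fixed point $\bar y$ of $Q$ and tolerances $\varepsilon_k\ge0$. The inexact version of (4) is

$$y_0=\bar y+e_0,\qquad x_k=X(y_k),\qquad y_{k+1}=y_k-\lambda_kR(y_k)+e_{k+1},\qquad \|e_k\|\le\varepsilon_k.\tag{12}$$

If $J_S$ and $J_{T/\gamma}$ are evaluated with errors $e_k'$ and $e_k''$, then (12) holds with $\varepsilon_{k+1}=\lambda_k(\beta\|e_k'\|+\|e_k''\|)$, and the computed primal point is $x_k+e_k'$.

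The next lemma joins $y_k$ to $\bar y$ by a chain of exact orbits.

**Lemma 7.** *Let $t_{j,m}$ denote either $\theta_{j,m}$ or $1+\Lambda_{j,m}$. Fix $k$, and set*

$$I_n=\{j\in\{0,\dots,k\}:16^n\le t_{j,k}<16^{n+1}\},\qquad a_n=\sum_{j\in I_n}\varepsilon_j.$$

*Let $N$ satisfy $0\in I_N$. Then $I_0,\dots,I_N$ are nonempty. Put $k_n=\max I_n$ and $k_{-1}=k$. Let $z^n$ be the exact orbit that starts from $y_{k_n}$ at time $k_n$, and let $z^{N+1}$ be the constant orbit $\bar y$. Then $z^0_k=y_k$ and*

$$t_{k_n,k_{n-1}}\ge\tfrac12\,16^n,\qquad \|z^n_l-z^{n+1}_l\|\le a_n\qquad(0\le n\le N,\ l\ge k_n).\tag{13}$$

*Proof.* In both cases, $t_{k,k}=1$, $t_{j,j+1}\le4$, and $t_{j,k}\le t_{j,m}+t_{m,k}-1$ for $j\le m\le k$. Hence $t_{j+1,k}\le t_{j,k}\le4t_{j+1,k}$. It follows that the blocks are nonempty consecutive intervals, $k_0=k$, and $t_{k_n,k}\le4\cdot16^n$. For $n\ge1$,

$$t_{k_n,k_{n-1}}\ge t_{k_n,k}-t_{k_{n-1},k}\ge16^n-4\cdot16^{n-1},$$

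while $t_{k_0,k_{-1}}=1$. This proves the first inequality. Since each $I-\lambda_lR$ is nonexpansive, $\|y_{k_n}-z^{n+1}_{k_n}\|\le\sum_{j\in I_n}\|e_j\|$. Lemma 6 now gives the second inequality. ∎

We can now state the main result.

**Theorem 8.** *Assume (6), and let $E_k$ be given by (5).*

(i) *For every solvable problem (3), every sequence generated by (12) satisfies*

$$\|x_k-\bar x\|\le C\sqrt\gamma\,E_k\qquad(k\ge0).$$

(ii) *Given $\gamma$ and $\beta$, there is a problem with $H=\ell^2(\mathbb Z)$, $G=\ell^2(\mathbb N)$, $\|B\|=\beta$, and $u=\bar x=0$, in which $X$ and $Q$ are linear and $S+B^*TB$ is maximal monotone, with the following property. For every $k$, every relaxation sequence in $(0,\delta]$, and all tolerances, some vectors $e_0,\dots,e_k$ allowed in (12), with $\bar y=0$, give*

$$\|x_k-\bar x\|\ge\frac{\sqrt\kappa}{12}\sqrt\gamma\,E_k.$$

*Proof.* (i) Use Lemma 7 with $t=\theta$. Put $b_n=2^{-n}a_n$ and $\rho_n=\|R(z^n_{k_{n-1}})\|$, so that $\rho_{N+1}=0$. Apply (10) to $z^n$ and $z^{n+1}$ between the times $k_n$ and $k_{n-1}$. By (13),

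$$\rho_n\le\rho_{n+1}+C4^{-n}a_n,\qquad\text{and hence}\qquad \rho_n+\rho_{n+1}\le C\sum_{m=n}^N2^{-m}b_m.$$

Lemma 6 also gives $\|R(z^n_k)\|\le\rho_n$. Therefore (7) and (13) yield

$$\|X(z^n_k)-X(z^{n+1}_k)\|^2\le3\gamma a_n(\rho_n+\rho_{n+1})\le C\gamma\,b_n\sum_{m=n}^N2^{n-m}b_m\le C\gamma\Big(\sum_{m=n}^N2^{n-m}b_m\Big)^2.$$

Take square roots and sum over $n$. Since $X(z^0_k)=x_k$ and $X(z^{N+1}_k)=\bar x$, we obtain $\|x_k-\bar x\|\le C\sqrt\gamma\sum_mb_m$. Finally, $2^{-m}\le2\theta_{j,k}^{-1/4}$ for $j\in I_m$, so $\sum_mb_m\le2E_k$.

(ii) Here $\mathbb N=\{0,1,\dots\}$. Let $W$ on $H$ and $V$ on $G$ be the left shifts, $(Wx)(n)=x(n+1)$ and $(Vy)(n)=y(n+1)$. Let $B$ be $\beta$ times the restriction to $\mathbb N$. Then $BW=VB$ and $BB^*=\beta^2I$. Put

$$b=2-\kappa,\qquad D=(I+V)+b(I-V),\qquad P=(I+V)D^{-1}.$$

The operator $D$ is invertible because $|1-b|<1+b$. For $y=Dw$,

$$\langle Py,y-Py\rangle=b(\|w\|^2-\|Vw\|^2)\ge0.$$

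Thus $P$ is firmly nonexpansive, and so is $\frac12(I-W)$. By Lemma 2(ii), there are maximal monotone operators $S$ and $T$ with

$$J_S=\tfrac12(I-W),\qquad I-J_{T/\gamma}=P.$$

For any $u$ we have $BX(y)=\frac12(I-V)(Bu-\kappa y)$, and therefore

$$R(y)=(I-V)D^{-1}\left[\left(\delta I+\tfrac\kappa2V\right)y-\tfrac12(I+V)Bu\right].$$

Since $\delta>\kappa/2$, the operator $\delta I+\frac\kappa2V$ is invertible, so $Q$ has a fixed point for every $u$. By Lemmas 4 and 2(i), $S+B^*TB$ is maximal monotone.

Now take $u=0$ and $\bar y=0$. Then $y_k=\sum_{j=0}^kq_j(V)e_j$, where

$$q_j(\zeta)=\prod_{l=j}^{k-1}\big(1-\lambda_l\omega(\zeta)\big),\qquad \omega(\zeta)=\frac{(1-\zeta)(\delta+\kappa\zeta/2)}{1+\zeta+b(1-\zeta)}.$$

Each $q_j$ is holomorphic near the closed unit disk, and $q_j(1)=1$. Let $\hat q_j\in G\setminus\{0\}$ be its real sequence of Taylor coefficients. Then $(q_j(V)e)(0)=\langle\hat q_j,e\rangle$. Moreover, $x_k(-1)=\frac{\gamma\beta}2y_k(0)$. Choosing $e_j=\varepsilon_j\hat q_j/\|\hat q_j\|$ gives

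$$\|x_k\|\ge\frac{\sqrt{\kappa\gamma}}2\sum_{j=0}^k\varepsilon_j\|\hat q_j\|.\tag{14}$$

It remains to estimate $\|\hat q_j\|$. For $\zeta=e^{\mathrm i\phi}$ with $|\phi|<\pi$, put $s=-\tan(\phi/2)$ and $\Delta=(1+s^2)(1+b^2s^2)$. Since $(1-\zeta)/(1+\zeta)=\mathrm is$,

$$\omega=\frac{\mathrm is(2+\mathrm ibs)}{(1+\mathrm is)(1+\mathrm ibs)},\qquad |\omega|^2=\frac{4s^2+b^2s^4}\Delta,\qquad \operatorname{Re}\omega=\frac{2\delta s^2+b^2s^4}\Delta.$$

Hence $|\omega|^2\le4s^2$ and $2\operatorname{Re}\omega-\delta|\omega|^2=(2-\delta)b^2s^4/\Delta\le4s^4$. For $0\le\lambda\le\delta$, it follows that

$$|1-\lambda\omega|^2\ge1-4\lambda(\delta-\lambda)s^2-4\lambda s^4.$$

Let $|\phi|\le\frac14\theta_{j,k}^{-1/2}$. Then $|s|\le|\phi|$, and so

$$4\tau_{j,k}s^2+4\Lambda_{j,k}s^4\le\tfrac14+\tfrac1{64}.$$

The inequality $\prod(1-p_l)\ge1-\sum p_l$ for $p_l\in[0,1]$ gives $|q_j(e^{\mathrm i\phi})|^2\ge\frac12$ on this arc. By Parseval's identity, $\|\hat q_j\|^2\ge\theta_{j,k}^{-1/2}/(8\pi)$. Thus $\|\hat q_j\|\ge\theta_{j,k}^{-1/4}/6$, and (14) completes the proof. ∎

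**Corollary 9.** *Fix $\beta$, $\gamma$, and $\{\lambda_k\}$ satisfying (6), and fix tolerances with $\varepsilon_0>0$. The following are equivalent:*

(a) *For every solvable problem with $\|B\|=\beta$, every sequence generated by (12) satisfies $x_k\to\bar x$.*

(b) *$E_k\to0$.*

*The equivalence remains true if (a) is restricted to problems in which $S+B^*TB$ is maximal monotone.*

*Proof.* Theorem 8(i) shows that (b) implies (a). Suppose that (b) fails.

If $\sum\lambda_k<\infty$, consider the problem

$$H=G=\mathbb R,\qquad B=\beta I,\qquad S=7I,\qquad T=\partial\iota_{\{0\}},\qquad u=0.\tag{15}$$

The exact iteration from $y_0=\varepsilon_0$ gives $y_k=\varepsilon_0\prod_{j<k}(1-\kappa\lambda_j/8)$, which has a nonzero limit. Hence $x_k=-\gamma\beta y_k/8$ does not tend to $\bar x=0$.

If $\sum\lambda_k=\infty$, use the problem of Theorem 8(ii). Choose $\nu>0$ with $E_k>2\nu$ for infinitely many $k$. Start with $e_0=0$, and suppose that $e_0,\dots,e_m$ have been chosen. The first $m+1$ terms of $E_k$ tend to zero, so for some $k>m$ the remaining terms sum to more than $\nu$. Apply Theorem 8(ii) with $\varepsilon_0,\dots,\varepsilon_m$ replaced by zero. It provides $e_{m+1},\dots,e_k$ whose contribution to $x_k$ has norm at least $\sqrt{\kappa\gamma}\,\nu/12$.

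The vector $x_k$ is linear in the errors, and $\max\{\|p+q\|,\|p-q\|\}\ge\|q\|$. After changing the sign of all the new errors if necessary, we therefore have $\|x_k\|\ge\sqrt{\kappa\gamma}\,\nu/12$. Repeating this step produces one error sequence for which $x_k\not\to0$. ∎

**Corollary 10.** *Assume (6), and let (3) be solvable.*

(i) *If $\sum\lambda_k=\infty$ and $\sum\varepsilon_k<\infty$, then $x_k\to\bar x$.*

(ii) *Let $0<\inf\lambda_k\le\sup\lambda_k<\delta$. The worst-case error of the exact iteration has order $\varepsilon_0k^{-1/4}$. Tolerances $\varepsilon_k=o(k^{-3/4})$ guarantee $x_k\to\bar x$. For every $c>0$, the tolerances $\varepsilon_k=ck^{-3/4}$, $k\ge1$, fail to guarantee it on some problem.*

*Proof.* In (i), each term of (5) tends to zero and is at most $\varepsilon_j$, so dominated convergence applies. In (ii), $\theta_{j,k}$ is comparable to $1+k-j$. The sums

$$\sum_{j=1}^kj^{-3/4}(1+k-j)^{-1/4}$$

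are bounded above and bounded away from zero, and any fixed number of initial terms tends to zero. The claims follow from Theorem 8 and Corollary 9. ∎

*Remark 11.* Corollary 10(i) contains [2, Theorem 12(ii)] and removes the hypothesis $\inf\lambda_k>0$. For the exact iteration, an upper bound with $\tau_{0,k}$ in place of $\theta_{0,k}$ also follows from (7) and the residual estimate in [10]. The main points of Theorem 8 are the treatment of arbitrary errors and the matching lower bound. Since $\theta_{0,k}\le1+k+\sqrt{2k}$, no relaxation sequence in $(0,\delta]$ gives a worst-case order better than $k^{-1/4}$.

*Remark 12.* The admissible errors can make $\{y_k\}$ unbounded. For example, if $T=\partial\iota_{\{0\}}$, then errors along a fixed direction in $\ker B^*$ simply add up. If $\{y_k\}$ is known to be bounded and $\inf\lambda_k>0$, then $\varepsilon_k\to0$ already suffices. Indeed, Theorem 8(i), applied to the last $m$ steps only, gives $\limsup_k\|x_k-\bar x\|=O(m^{-1/8})$. Thus Corollary 9 describes what can be guaranteed for the whole class, and particular problems may tolerate more.

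We next allow the step size to vary. By Lemma 2(iii), the substitution $w_k=\gamma y_k$ turns (12) into the constant step case of

$$x_k=J_S(u-B^*w_k),\qquad p_k=J_{\gamma_kT^{-1}}(w_k+\gamma_kBx_k),\qquad w_{k+1}=w_k+\lambda_k(p_k-w_k)+e_{k+1}.\tag{16}$$

In the following theorem, both parameter sequences may oscillate and may tend to zero.

**Theorem 13.** *Let $0<\gamma_k<2/\beta^2$ and $\delta_k=2-\gamma_k\beta^2/2$. Suppose that $0<\lambda_k\le\delta_k-\eta$ for some $\eta>0$. Then (16) gives $x_k\to\bar x$ for every solvable problem with $\|B\|=\beta$, every $w_0$, and all errors with $\sum\|e_k\|<\infty$ if and only if*

$$\sum_{k=0}^\infty\lambda_k\gamma_k=\infty.$$

*Proof.* Put $\alpha_k=\lambda_k\gamma_k$. For problem (15) without errors, $w_k=w_0\prod_{j<k}(1-\beta^2\alpha_j/8)$ and $x_k=-\beta w_k/8$. This proves necessity.

Assume that $\sum\alpha_k=\infty$. Define $Y(w)=J_S(u-B^*w)$ and $F=-BY$. The map $Y$ is $\beta$-Lipschitz, and

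$$\langle Fw-Fz,w-z\rangle\ge\|Yw-Yz\|^2\ge\beta^{-2}\|Fw-Fz\|^2.$$

By Lemma 2(iv), $A=T^{-1}+F$ is maximal monotone. By solvability, it has a zero $\bar w$ with $Y\bar w=\bar x$. The maps

$$U_k=(1-\lambda_k)I+\lambda_kJ_{\gamma_kT^{-1}}(I-\gamma_kF)$$

are nonexpansive, by Lemma 5 with $\gamma=\gamma_k$ and rescaling. An exact run restarted from $w_N$ therefore stays within $\sum_{j>N}\|e_j\|$ of the inexact run. So it suffices to treat the case $e_k=0$.

*Step 1: summability.* Let $m_k=(w_k-p_k)/\gamma_k$ and $d_k=\|w_k-p_k\|$. Then $w_{k+1}=w_k-\alpha_km_k$ and $m_k-Fw_k\in T^{-1}p_k$. For $n\in Az$, monotonicity of $T^{-1}$ gives

$$\langle m_k-n-(Fw_k-Fz),\,w_k-z-\gamma_km_k\rangle\ge0.$$

Using the preceding estimate for $F$ and completing the square, we obtain

$$\langle m_k-n,w_k-z\rangle\ge\tfrac12\gamma_k\delta_k\|m_k\|^2-\gamma_k\langle m_k,n\rangle+\left(\|x_k-Yz\|-\tfrac\beta2d_k\right)^2.\tag{17}$$

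With $(z,n)=(\bar w,0)$, this yields

$$\|w_{k+1}-\bar w\|^2\le\|w_k-\bar w\|^2-\eta\lambda_kd_k^2-2\alpha_k\left(\|x_k-\bar x\|-\tfrac\beta2d_k\right)^2.$$

Since $\{\gamma_k\}$ is bounded, it follows that

$$\sum\lambda_kd_k^2<\infty,\qquad \sum\alpha_k\|x_k-\bar x\|^2<\infty.\tag{18}$$

*Step 2: approximation by points at which $A$ has a bounded selection.* Fix $\nu>0$. Because $\sum\lambda_k=\infty$, (18) provides $N$ with $d_N\le\nu$ and $\sum_{l\ge N}\lambda_ld_l^2\le\nu^2$. Put $M=\|m_N\|+1$. We claim that for every $k\ge N$ there are $z$ and $n\in Az$ with

$$\|n\|\le M,\qquad \|w_k-z\|\le3\nu.\tag{19}$$

Call an index $l$ *short* if $d_l\le\nu$. Among the short indices in $[N,k]$, choose $i$ with $\|m_i\|$ minimal. Set

$$z_i=p_i,\qquad n_i=m_i-Fw_i+Fp_i\in Az_i.$$

Since $I-\gamma_iF$ is nonexpansive, $\|n_i\|\le\|m_i\|\le M$. For short $l$ with $i\le l<k$, define

$$z_{l+1}=J_{\alpha_lA}z_l,\qquad n_{l+1}=(z_l-z_{l+1})/\alpha_l\in Az_{l+1}.$$

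For the other $l$ in this range, put $(z_{l+1},n_{l+1})=(z_l,n_l)$. Monotonicity of $A$ gives $\|n_{l+1}\|\le\|n_l\|$.

If $l$ is short, then $\|n_{l+1}\|\le\|m_i\|\le\|m_l\|$. By (17) and $\lambda_l\le\delta_l$,

$$\begin{aligned}\|w_{l+1}-z_{l+1}\|^2-\|w_l-z_l\|^2&=-2\alpha_l\langle m_l-n_{l+1},w_l-z_{l+1}\rangle+\alpha_l^2\left(\|m_l\|^2-\|n_{l+1}\|^2\right)\\&\le2\alpha_l\gamma_l\langle m_l,n_{l+1}\rangle\le2\lambda_ld_l^2.\end{aligned}$$

If $l$ is not short, the distance $\|w_l-z_l\|$ grows by at most $\lambda_ld_l\le\lambda_ld_l^2/\nu$. Initially, $\|w_i-z_i\|=d_i\le\nu$. Induction, using $\sqrt{(s+t)^2+q}\le\sqrt{s^2+q}+t$ for $s,t,q\ge0$, gives

$$\|w_k-z_k\|\le\sqrt{\nu^2+2\nu^2}+\nu\le3\nu.$$

This proves (19).

*Step 3: convergence.* Let $k\ge N$, and take $z,n$ from (19). Since $z=J_{\gamma_lT^{-1}}(z-\gamma_lFz+\gamma_ln)$, we have $\|U_lz-z\|\le\alpha_lM$. Hence

$$\|w_l-z\|\le3\nu+M\sum_{j=k}^{l-1}\alpha_j\qquad(l\ge k).$$

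Let $k'\ge k$ be the first index with $\sum_{j=k}^{k'}\alpha_j>\nu/M$. Then $\|w_l-w_k\|\le7\nu$ for $k\le l\le k'$, and so

$$\|x_k-\bar x\|\le7\beta\nu+\min_{k\le l\le k'}\|x_l-\bar x\|\le7\beta\nu+\Big(\frac M\nu\sum_{l\ge k}\alpha_l\|x_l-\bar x\|^2\Big)^{1/2}.$$

By (18), $\limsup_k\|x_k-\bar x\|\le7\beta\nu$. Since $\nu$ is arbitrary, $x_k\to\bar x$. ∎

*Remark 14.* In Theorem 13 the dual sequence can fail to converge, even without errors. Enlarge $G$ in (15) by a factor $\mathbb R^2$ on which $B^*$ vanishes and $T^{-1}$ is rotation through $\pi/2$. Take $\lambda_k=1$ and $\gamma_k=1/(\beta^2(k+1))$. At step $k$, the new component of $w_k$ is rotated through $-\arctan\gamma_k$ and multiplied by $(1+\gamma_k^2)^{-1/2}$. Unless it starts at zero, it winds around a limiting circle forever. This is the classical rotation example for the proximal point algorithm.

Table 1 compares the results. In every row the step sizes lie in $(0,2/\beta^2)$.

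**Table 1:** Results on strong convergence of $\{x_k\}$.

| Result | Step size | Relaxation | Errors | Conclusion |
|---|---|---|---|---|
| [5, 6] | Variable, away from both ends | $\lambda_k\le1$, $\inf\lambda_k>0$ | Summable | Convergence |
| [2] | Constant | $\lambda_k<\delta$, $\inf\lambda_k>0$, $\tau_{0,k}\to\infty$ | None | Convergence |
| Theorem 8, Corollary 9 | Constant | $0<\lambda_k\le\delta$ | Arbitrary | Worst-case order $E_k$; criterion $E_k\to0$ |
| Theorem 13 | Variable | $0<\lambda_k\le\delta_k-\eta$ | Summable | Criterion $\sum\lambda_k\gamma_k=\infty$ |

## 4. Application to Convex Optimization Problem

Theorem 8(i) and Theorem 13 apply to (2). However, the worst-case error is smaller for subdifferentials, and we now determine its order.

**Problem 15.** Let $f\in\Gamma_0(H)$ and $g\in\Gamma_0(G)$. Suppose that (2) has a Lagrange multiplier, in the sense that (3) is solvable for $S=\partial f$ and $T=\partial g$. Find the minimizer $\bar x$ of (2).

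A multiplier exists if $g$ is finite everywhere, as it is in (1). For Problem 15, iteration (12) becomes

$$x_k=\operatorname{prox}_f(u-\gamma B^*y_k),\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_k(I-\operatorname{prox}_{g/\gamma})(y_k+Bx_k)+e_{k+1}.\tag{20}$$

**Lemma 16.** *Assume (6). For Problem 15 there is a function $L:G\to[0,\infty)$ with $L(\bar y)=0$ and the following properties.*

(i) *$\|X(y)-\bar x\|^2\le4\gamma L(y)$ for every $y\in G$.*

(ii) *For every exact orbit $\{z_l\}_{l\ge j}$, every $y'\in G$, and every $m\ge j$,*

$$L(z_m)\le L(y')+C\,\frac{L(y')+\|z_j-y'\|^2}{1+\Lambda_{j,m}}.$$

*Proof.* With $\chi$ as in Lemma 3, put $h(y)=\gamma^{-1}\chi(u-\gamma B^*y)$, $\psi=(g/\gamma)^*$, and $\Phi=h+\psi$. Then $\nabla h=-BX$ and $Q=\operatorname{prox}_\psi\circ(I-\nabla h)$. Consequently,

$$R(y)-\nabla h(y)\in\partial\psi(Qy).\tag{21}$$

Thus $\bar y$ minimizes $\Phi$. Add a constant to $h$ so that $\Phi(\bar y)=0$, and define

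$$\Psi(y)=h(y)-\langle\nabla h(y),R(y)\rangle+\psi(Qy).$$

Lemma 3 and (21) give, for all $p,y\in G$,

$$\Phi(p)\ge\Psi(y)+\langle R(y),p-Qy\rangle+\tfrac1{2\gamma}\|X(p)-X(y)\|^2,\qquad \Phi(Qy)\le\Psi(y)+\|R(y)\|^2.\tag{22}$$

Let $y^+=y-\lambda R(y)$ with $0<\lambda\le\delta$, and use the notation of Lemma 5 for the pair $y,y^+$. Add the subgradient inequalities

$$h(y)\ge h(y^+)+\langle\nabla h(y^+),v\rangle,\qquad \psi(Qy)\ge\psi(Qy^+)+\langle R(y^+)-\nabla h(y^+),v-r\rangle.$$

Since $v=\lambda R(y)$ and $\lambda<2$, we obtain

$$\begin{aligned}\Psi(y)-\Psi(y^+)&\ge\langle B\xi,R(y)\rangle+\langle R(y)-r,\lambda R(y)-r\rangle\\&\ge\lambda\|R(y)\|^2-(\|B\xi\|+3\|r\|)\|R(y)\|.\end{aligned}$$

By (8) and Young's inequality, the subtracted term is at most

$$C(\sigma/\lambda)^{1/4}\big(\lambda\|R(y)\|^2\big)^{3/4}\le\tfrac\lambda2\|R(y)\|^2+C\sigma/\lambda.$$

In view of (11) and (22), there is $K\ge2$, depending only on $\kappa$, such that $L(y)=\Psi(y)+K\|R(y)\|^2$ satisfies

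$$L(y^+)\le L(y)-\tfrac\lambda2\|R(y)\|^2,\qquad L(y)\ge\Phi(Qy)+\|R(y)\|^2\ge0.\tag{23}$$

Clearly $L(\bar y)=0$.

(i) The first inequality of (22), at the point $\bar y$, gives $\|X(p)-\bar x\|^2\le2\gamma\Phi(p)$. Also, $X$ is $\sqrt{2\gamma}$-Lipschitz. Hence

$$\|X(y)-\bar x\|\le\sqrt{2\gamma}\left(\Phi(Qy)^{1/2}+\|R(y)\|\right)\le2\sqrt{\gamma L(y)}.$$

(ii) Put $p=Qy'$ and $M=L(y')+\|z_j-y'\|^2$. By (22) and (23),

$$L(z_l)-L(y')\le\langle R(z_l),z_l-p\rangle+K\|R(z_l)\|^2.\tag{24}$$

Since $\|R(y')\|\le\sqrt M$, we have $\|z_j-p\|\le2\sqrt M$ and $\|R(z_j)\|\le3\sqrt M$. Thus (24) gives $L(z_j)\le CM$, and (23) gives $\sum_{l\ge j}\lambda_l\|R(z_l)\|^2\le CM$. Multiply (24) by $\lambda_l$ and use

$$2\lambda_l\langle R(z_l),z_l-p\rangle=\|z_l-p\|^2-\|z_{l+1}-p\|^2+\lambda_l^2\|R(z_l)\|^2.$$

Summation gives $\sum_{l=j}^{m-1}\lambda_l(L(z_l)-L(y'))\le CM$. Since $L(z_l)$ is nonincreasing and $L(z_j)\le CM$, we conclude that $(1+\Lambda_{j,m})(L(z_m)-L(y'))\le CM$. ∎

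**Theorem 17.** *Assume (6), and define*

$$\widetilde E_k=\Big(\sum_{i,j=0}^k\frac{\varepsilon_i\varepsilon_j}{2+\Lambda_{i,k}+\Lambda_{j,k}}\Big)^{1/2}.$$

(i) *For Problem 15, every sequence generated by (20), with errors as in (12), satisfies $\|x_k-\bar x\|\le C\sqrt\gamma\,\widetilde E_k$.*

(ii) *Given $\gamma$ and $\beta$, there is an instance of Problem 15 on $\ell^2(\mathbb N)$ for which, for every $k$ and all relaxation parameters and tolerances, some admissible errors give $\|x_k-\bar x\|\ge C^{-1}\sqrt\gamma\,\widetilde E_k$.*

(iii) *Let $\varepsilon_0>0$. Then $x_k\to\bar x$ for every instance of Problem 15 with $\|B\|=\beta$ and all admissible errors if and only if $\widetilde E_k\to0$.*

*Proof.* Use Lemma 7 with $t_{j,m}=1+\Lambda_{j,m}$, and put $Z_k=(\sum_n16^{-n}a_n^2)^{1/2}$. Keeping only pairs $i,j$ in the same block gives $\widetilde E_k^2\ge Z_k^2/32$. In the other direction,

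$$\widetilde E_k^2\le\sum_{m,n}4^{-|m-n|}(4^{-m}a_m)(4^{-n}a_n)\le\tfrac53Z_k^2.$$

We may therefore replace $\widetilde E_k$ by $Z_k$.

(i) Put $L_n=L(z^n_{k_{n-1}})$, so that $L_{N+1}=0$ and $L_0=L(y_k)$. Lemma 16(ii), with $y'=z^{n+1}_{k_n}$, and (13) give

$$L_n\le(1+C16^{-n})L_{n+1}+C16^{-n}a_n^2.$$

The product $\prod_n(1+C16^{-n})$ converges, so $L(y_k)\le CZ_k^2$. Now apply Lemma 16(i).

(ii) Take $H=G=\ell^2(\mathbb N)$, $(Bx)(n)=\beta4^{-n}x(n)$, $f=0$, $g=\iota_{\{0\}}$, and $u=0$. Then $\bar x=\bar y=0$ and $x_k=-\gamma By_k$. Step $l$ multiplies coordinate $n$ by $1-\kappa\lambda_l16^{-n}$ before the error is added. For $j\in I_n$, let $e_j$ have the entry $\varepsilon_j$ in coordinate $n+2$ and zeros elsewhere. Since

$$\prod_{l=j}^{k-1}\left(1-\kappa\lambda_l16^{-n-2}\right)\ge1-2\Lambda_{j,k}16^{-n-2}\ge\tfrac78,$$

we have $y_k(n+2)\ge\frac78a_n$. Hence $\|x_k\|\ge\frac7{128}\sqrt{\kappa\gamma}\,Z_k$.

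(iii) Sufficiency follows from (i). If $\sum\lambda_k<\infty$, convergence fails for (15), which is an instance of Problem 15. Suppose that $\sum\lambda_k=\infty$. The quantity $Z_k$ is subadditive in the tolerance sequence and tends to zero for finitely supported tolerances. Deleting finitely many tolerances therefore changes $Z_k$ by $o(1)$. If $Z_k\not\to0$, the construction in Corollary 9, applied to the linear iteration in (ii), gives errors for which $x_k\not\to\bar x$. ∎

**Corollary 18.** *In Problem 15, assume (6) and $\inf\lambda_k>0$. Then $x_k\to\bar x$ if either $\sum\varepsilon_k^2<\infty$ or $\varepsilon_k=o(k^{-1/2})$. For every $c>0$, the tolerances $\varepsilon_k=ck^{-1/2}$, $k\ge1$, fail to guarantee convergence on some instance.*

*Proof.* Here $1+\Lambda_{j,k}$ is comparable to $1+k-j$. By Hilbert's double series inequality, $\widetilde E_k^2$ is at most a constant times $\sum_j\varepsilon_j^2$. By the arithmetic-geometric mean inequality, $\widetilde E_k$ is also at most a constant times $\sum_{j\le k}\varepsilon_j(1+k-j)^{-1/2}$. As in the preceding proof, finitely many tolerances may be deleted. Under the respective hypotheses, this makes these bounds arbitrarily small, uniformly in $k$. Finally,

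$$\widetilde E_k\ge(2+2\Lambda_{0,k})^{-1/2}\sum_{j\le k}\varepsilon_j,$$

and the right side stays away from zero when $\varepsilon_j=cj^{-1/2}$. ∎

*Remark 19.* Theorem 17(i) contains [2, Theorem 20], since a translation can be absorbed into $g$. For a constant step size, Corollary 18 replaces the summable errors of [5] by square-summable errors. The rate $k^{-1/2}$ for the exact unrelaxed method is known [8], as is the sufficiency of $o(k^{-1/2})$ gradient errors for objective values at averaged iterates [9]. Theorem 17 gives matching bounds for the last iterate under arbitrary tolerances and relaxation. The instance in part (ii) has a multiplier but does not satisfy the stronger qualification condition of [2, Problem 19]. We do not claim necessity under that condition.

## 5. Conclusions

We have determined the order of the worst-case error of iteration (4) throughout the parameter range (6), both for solvable monotone problems and for convex problems with a multiplier. In each class this gives a necessary and sufficient condition for strong convergence under computational errors. For relaxation parameters in a compact subset of $(0,\delta)$, the critical error sizes are $k^{-3/4}$ and $k^{-1/2}$, respectively. For variable step sizes, with relaxation kept away from its upper bound and summable errors, the criterion is $\sum\lambda_k\gamma_k=\infty$.

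Our lower bounds use infinite-dimensional spaces, and we have not determined the worst-case error in a fixed finite dimension. We also leave open a sharp quantitative form of Theorem 13.
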